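# A Tight Logarithmic Approximation Barrier for MOEA/D and Elitist Evolutionary Algorithms on Many-objective Matroid Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-objective evolutionary algorithm based on decomposition (MOEA/D) can be run with many scalarizing functions, and runtime analyses have examined them one at a time. This paper determines the best that any of them can achieve on minimum weight base problems, such as minimum spanning trees, with $m$ objectives. The task is to approximate one given point of the Pareto front within a common factor in all objectives, using random exchanges as mutation. An $L_p$ function with a shifted reference point reaches the factor $\log_2 m+O(\log\log m)$ in expected polynomial time, whereas the factor previously proved for MOEA/D is $m$. The leading term is optimal. For every fixed scalarizing function, even a non-monotone one, a subproblem evolving on its own needs $2^{m^{\Omega(\varepsilon)}}$ evaluations on some instance to reach $(1-\varepsilon)\log_2m$. Polynomially many (in $m$) cooperating subproblems with fixed, strictly increasing functions cannot reach it in polynomial time either. For fixed $m$ and population size, an $\Omega(\log m)$ barrier holds for all mutation-only algorithms with a weak elitism property. These include MOEA/D with adaptive strictly increasing functions, GSEMO, NSGA-II and SMS-EMOA.

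## 1 Introduction

Many-objective optimization problems (MaOPs) are often solved by decomposition. The MOEA/D framework [Zhang and Li, 2007] assigns a scalarizing function to each desired trade-off and evolves one solution for each of the resulting subproblems. The usual functions are the weighted sum (WS), the Tchebycheff function (TCH) and the penalty-based boundary intersection (PBI). Many alternatives exist, including $L_p$ functions [Wang *et al.*, 2016].

The runtime analysis of MOEA/D began with Li *et al.* [2016]. Recent studies treat front coverage [Doerr *et al.*, 2024; Zhang *et al.*, 2026], approximation [Tu *et al.*, 2026], dynamic decomposition [Doerr *et al.*, 2026a] and neighborhoods [Doerr *et al.*, 2026b] on bi-objective benchmarks. Huang *et al.* [2021] compared WS, TCH and PBI on two benchmarks with a variable number $m$ of objectives. They found that WS converges quickly but sends different subproblems to the same solution. Their upper bounds for TCH are exponential in $m$, and they argued that PBI pays for diversity with speed. Their comparison raises a general question: *how closely can the best possible decomposition approach steer the search to a desired point of the front, while still converging in polynomial time?*

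We answer this question for minimum weight bases of matroids. This class contains spanning trees, which Wietheger and Doerr [2024] named as a next step for the theory of many-objective evolutionary algorithms. Neumann [2007] proved a factor 2 for bi-objective spanning trees. Do *et al.* [2023] proved that MOEA/D with WS approximates the front within a factor $m$ on matroids. To our knowledge, no smaller factor has been published for a multi-objective evolutionary algorithm (MOEA) on this class. Helfrich *et al.* [2023] study general scalarizations, but they bound the quality of exact optima, which a search may be unable to reach.

Like Huang *et al.* [2021], we measure the time needed for one subproblem, that is, for one target point. Let $n$ be the number of elements, and let offspring be created by random exchanges. The results are as follows.

- With a single subproblem and weights matched to the target, WS, PBI and TCH can stall for exponential time at factors $\Omega(m)$, $\Omega(m^{3/4})$ and arbitrarily large, respectively (Theorem 1).
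- A shifted $L_p$ function reaches $\log_2m+O(\log\log m)$ in expected polynomial time on every instance (Theorem 2).
- The factor $(1-\varepsilon)\log_2m$ takes exponential time for a single subproblem with an *arbitrary* fixed function (Theorem 3). It has no polynomial runtime bound for $\mathrm{poly}(m)$ subproblems with fixed, strictly increasing functions and arbitrary neighborhoods (Theorem 4).
- For a single strictly increasing function, an $\Omega(\log m)$ barrier already appears on linear pseudo-Boolean problems with standard bit mutation (Theorem 5).
- For fixed $m$ and population size, one family of instances defeats all elitist mutation-only MOEAs, however their selection adapts. They need $n^{\Omega(\sqrt m)}$ evaluations for the factor $\frac1{12}\log_2m$, and $n^{\Omega(m)}$ for any constant factor (Theorem 6).

The lower bounds are the main contribution. They use no complexity assumption, and they show a limit of the search method, since linear programming with randomized rounding achieves $O(\log m/\log\log m)$ in polynomial time [Chekuri *et al.*, 2009].

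The upper bound adapts a potential argument from online load balancing [Awerbuch *et al.*, 1995; Aspnes *et al.*, 1997; Caragiannis, 2008]. Bilò *et al.* [2017] obtained related logarithmic guarantees for greedy algorithms on multidimensional graph and matroid problems. Geometrically decreasing load profiles, which our hard instances use, appear in the online lower bound of Azar *et al.* [1995]. Gupta *et al.* [2022] prove limits for a parametrized family of local search potentials for set cover.

## 2 Preliminaries

### 2.1 Analyzed Problems

Vectors are compared coordinate-wise, and $u<v$ means strict inequality in every coordinate. For $A\subseteq[m]=\{1,\dots,m\}$, let $\mathbf 1_A$ be the indicator vector of $A$, and let $u|_A$ be $u$ with the entries outside $A$ set to zero. We write $\mathbf 1=\mathbf 1_{[m]}$.

**Definition 1** (minimum weight base problem)**.** *An instance is a matroid with $n$ elements and rank $r$, with a cost $c(e)\in\mathbb R_{\ge0}^m$ for each element $e$. The solutions are the bases $x$, and all coordinates of $f(x)=\sum_{e\in x}c(e)$ are minimized.*

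A *target* is a vector $y\in\mathbb R^m_{>0}$ such that $f(x^*)\le y$ for some base $x^*$. Every positive point of the Pareto front is a target. The *ratio* of $x$ is $\max_if_i(x)/y_i$, and $x$ is a *$\rho$-approximation* of $y$ if its ratio is at most $\rho$. Let $U$ be the largest ratio of any base.

A $\rho$-approximation of the whole front contains a $\rho$-approximation of every target. Our lower bounds therefore apply to that task too.

Bit strings are the special case in which one of two elements is chosen for each position. This covers the maximization of linear pseudo-Boolean functions, such as mCOCZ, if each objective is measured by its gap to its maximum.

Most of our hard instances have the following form. They are spanning tree problems on a path with parallel edges.

**Definition 2** (planted instance)**.** *The elements form $k\ge3$ parts, and a base takes one element from each part. Part $j$ contains one planted element of cost $b_j$, where $\sum_jb_j\le\mathbf 1$. It also contains $D$ copies of each of $R$ types of decoys. Thus $n=k(RD+1)$. The target is $y=\mathbf 1$.*

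Let $S(x)$ be the set of parts in which $x$ uses the planted element, and let $s(x)=|S(x)|$. We call $x$ *plain* if $s(x)=0$.

### 2.2 Decomposition Approaches

A subproblem minimizes $g(f(x))$ for a scalarizing function $g:\mathbb R^m_{\ge0}\to\mathbb R$. Let $\lambda$ be a weight vector, and let $z^*$ be a reference point with $z^*\le f(x)$ for all $x$. The standard functions are

$$g^{ws}(u)=\sum_i\lambda_iu_i,\qquad g^{tch}(u)=\max_i\lambda_i(u_i-z_i^*),$$

$$g^{pbi}(u)=d_1+\theta d_2,\qquad g^{lp}(u)=\sum_i\big(\lambda_i(u_i-z^*_i)\big)^p.$$

Here $d_1=\langle u-z^*,\lambda\rangle/\|\lambda\|_2$, and $d_2$ is the Euclidean distance from $u-z^*$ to the line $\mathbb R\lambda$.

We call $g$ *strictly increasing* if $u<v$ implies $g(u)<g(v)$. WS, TCH and $L_p$ have this property, while PBI in general does not. A *fixed* function may depend on $m$, $n$ and the target, but not on the costs or on the run.

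The instances in Theorems 1, 3 and 4 have ideal point $(\min_xf_i(x))_{i\in[m]}=0$. These theorems therefore also cover the use of the true ideal point as $z^*$.

### 2.3 Analyzed Algorithm

Algorithm 1 is the MOEA/D of Huang *et al.* [2021], transferred to bases. Neighbor size one corresponds to $B_a=\{a\}$. In that case each subproblem behaves like the algorithm with $N=1$.

> **Algorithm 1** MOEA/D on the bases of a matroid
>
> **Input:** functions $g_1,\dots,g_N$ and neighbor sets $B_a\subseteq[N]$ with $a\in B_a$.
>
> 1. Choose bases $x_1,\dots,x_N$ uniformly at random.
> 2. In each generation, for $a=1,\dots,N$:
>    - create an offspring $z$ by mutating $x_a$;
>    - for each $b\in B_a$, set $x_b=z$ if $g_b(f(z))\le g_b(f(x_b))$.
>
> **Output:** the non-dominated solutions among all those created.

An *exchange* deletes a uniformly random element of the base. It then adds a uniformly random element among those that restore a base, possibly the deleted one. Unless stated otherwise we use *exchange mutation*, which performs $1+\mathrm{Poisson}(1)$ exchanges.

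A mutation operator is *symmetric* if its transition probabilities satisfy $M(x,z)=M(z,x)$. Exchange mutation is symmetric. So is standard bit mutation of the characteristic vector when non-bases are discarded.

A base is *found* once it occurs as an initial solution or as an offspring. Each offspring counts as one evaluation.

## 3 Runtime Analysis

On a planted instance, an exchange picks a uniformly random part and resamples its element uniformly. These choices are independent of the parent and of the past. A mutation makes an *insertion* in part $j$ if it resamples that part and the last element drawn there is the planted one.

**Lemma 1.** *The following hold on a planted instance.*

*(a) A uniformly random base is plain with probability at least $1-k^2/n$.*

*(b) Any $W$ given consecutive mutations make at least $j$ insertions in total with probability at most $(Wk^2/n)^j$.*

*(c) Whatever the parent is, the offspring is a plain base with a prescribed decoy type in every part with probability at least $(2kR)^{-k}$.*

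*Proof.* A uniform element of a part is planted with probability $k/n$, which gives (a). Any $j$ given pairs of a mutation and a part are all insertions with probability at most $(k/n)^j$. There are at most $(Wk)^j$ sets of $j$ pairs, which gives (b).

For (c), it suffices to perform exactly $k$ exchanges, to hit every part, and to draw the prescribed types. This has probability

$$\frac{\exp(-1)}{(k-1)!}\cdot\frac{k!}{k^k}\cdot\Big(\frac D{RD+1}\Big)^k\ge(2kR)^{-k}.\qquad\square$$

### 3.1 Analysis on WS, TCH and PBI

**Theorem 1.** *Let $m\ge16$, $N=1$, $\lambda=\mathbf 1/m$ and $z^*=0$. Let $\rho=m/4$ for WS, and $\rho=m^{3/4}/6$ for PBI with $0\le\theta<m^{-1/4}$. Let $\rho\ge 1$ be arbitrary for TCH, and for PBI with $\theta\ge m^{-1/4}$. There is a planted instance with $n=m^4+m$ on which, with probability at least $1-2m^{-2}$, Algorithm 1 finds no $\rho$-approximation within $m^{\sqrt m/2}$ evaluations.*

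*Proof.* Let $k=m$, $R=1$, $D=m^3$ and $t=\lfloor\sqrt m/2\rfloor$. We choose the costs so that bases with $1\le s\le t$ are strictly worse than plain bases, and bases with $s\le t$ have ratio above $\rho$. Success then requires a non-plain start or $t+1$ insertions in one mutation. By Lemma 1, its probability is at most $m^{-2}+m^{\sqrt m/2}m^{-2(t+1)}\le2m^{-2}$.

First consider TCH, and PBI with $\theta\ge m^{-1/4}$. Let $H=\rho+1$. The decoys of part $j$ cost $H\mathbf 1_{\{j\}}$, and $b_j=(\mathbf 1-\mathbf 1_{\{j\}})/(m-1)$. Then $f_i=H+\frac s{m-1}$ for $i\notin S$, and $f_i=\frac{s-1}{m-1}$ for $i\in S$. This proves the claim on the ratio and settles TCH.

For PBI, we have $d_1=(H(m-s)+s)/\sqrt m$ and $d_2\ge H\sqrt{s(m-s)/m}$. For $1\le s\le t$, the function value thus exceeds that of a plain base by more than

$$H\sqrt{s/m}\,\big(\theta\sqrt{m-s}-\sqrt s\big).$$

This is non-negative, because $\theta^2(m-s)\ge\sqrt m/2\ge s$.

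In the remaining cases, all decoys cost $\frac Hm\mathbf 1_{\{1\}}$, and $b_j=(\mathbf 1-\mathbf 1_{\{1\}})/m$. With $\sigma=s/m$, we get $f_1=H(1-\sigma)$ and $f_i=\sigma$ for $i>1$. Compared with a plain base, $d_1$ grows by $\sigma(m-1-H)/\sqrt m$, and $d_2$ falls by at most $\sigma(H+1)$. Hence every non-plain base is worse if

$$(H+1)(1+\theta\sqrt m)<m.$$

For WS, which is equivalent to $\theta=0$, take $H=m/2$. For $\theta<m^{-1/4}$, take $H=m^{3/4}/3$. In both cases the inequality holds, and bases with $s\le t$ have ratio above $H/2=\rho$. $\square$

### 3.2 Analysis on $L_p$

We use two published results.

- For bases $x$ and $x^*$, there is a bijection $\pi:x\to x^*$ that fixes each element of $x\cap x^*$, such that $x-e+\pi(e)$ is a base for every $e\in x$ [Brualdi, 1969].
- Suppose that a process $X_t$ takes finitely many values in $\{0\}\cup[x_{\min},\infty)$, and that its conditional expected decrease in each step is at least $\eta X_t$. Then it reaches $0$ from $X_0>0$ in expected time at most $(1+\ln(X_0/x_{\min}))/\eta$ [Doerr *et al.*, 2012].

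**Lemma 2.** *Let $y$ be a target, let $\varphi$ be convex and non-decreasing on $[0,\infty)$, and let $G(x)=\sum_i\varphi(f_i(x)/y_i)$. Write $u_i=f_i(x)/y_i$. One mutation of $x$, followed by selection according to $G$, decreases $G$ in expectation by at least $\Delta/(3rn)$, where*

$$\Delta=\sum_{i=1}^m\big(2\varphi(u_i)-\varphi(u_i+1)-\varphi(0)\big).$$

*Proof.* Take a base $x^*$ with $f(x^*)\le y$ and a bijection $\pi$ as above. Fix $i$, and put $u=u_i$, $\alpha_e=c_i(e)/y_i$ and $\beta_e=c_i(\pi(e))/y_i$. Then $\sum_{e\in x}\alpha_e=u$ and $\sum_{e\in x}\beta_e\le1$. By convexity,

$$\begin{aligned}\varphi(u)-\varphi(u-\alpha_e+\beta_e)&\ge[\varphi(u)-\varphi(u-\alpha_e)]-[\varphi(u+\beta_e)-\varphi(u)]\\&\ge\frac{\alpha_e}u[\varphi(u)-\varphi(0)]-\beta_e[\varphi(u+1)-\varphi(u)],\end{aligned}$$

where the first term is read as $0$ if $u=0$. Summing over $e$ and $i$ gives

$$\sum_{e\in x}\big[G(x)-G(x-e+\pi(e))\big]\ge\Delta.$$

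The terms with $e\in x^*$ vanish. The other terms belong to distinct offspring, each created with probability at least $1/(3rn)$. Since worse offspring are rejected, the claim follows. $\square$

**Theorem 2.** *Let $y$ be a target of any instance, let $0<\delta\le\frac12$ and $p\ge1$, and put $K=p/\ln(2-\delta)$. Suppose that one subproblem uses $g^{lp}$ with $\lambda_i$ proportional to $1/y_i$. The other subproblems, the neighbor sets and the initial bases are arbitrary. After an expected number of $O(rnp\delta^{-1}\log(2+U))$ generations, this subproblem holds a base of ratio at most*

*(i) $Km^{1/p}$, if $z^*=0$;*

*(ii) $(1+\delta)\dfrac{\ln(2m/\delta)}{\ln(2-\delta)}$, if $z^*=-Ky$ and $p=\delta^{-1}\ln(2m/\delta)$.*

*Proof.* Note that $K\ge1$ and $(1+1/K)^p\le\exp(p/K)=2-\delta$. In both cases the subproblem minimizes a positive multiple of a function $G$ as in Lemma 2.

In case (i), take $\varphi(u)=u^p$ and $G^*=mK^p$. If $G>G^*$, then $m^{1/p}\le\|u\|_p/K$. Minkowski's inequality gives $\|u+\mathbf 1\|_p\le(1+1/K)\|u\|_p$, and hence $\Delta\ge\delta G$. If $G\le G^*$, then every $u_i$ is at most $Km^{1/p}$.

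In case (ii), take $\varphi(u)=(1+u/K)^p$ and $G^*=2m/\delta=\exp(\delta p)$. We have $\varphi(0)=1$ and $\varphi(u+1)\le(2-\delta)\varphi(u)$. If $G>G^*$, it follows that $\Delta\ge\delta G-m\ge\delta G/2$. If $G\le G^*$, then $u_i\le K(\exp(\delta)-1)\le K\delta(1+\delta)$, which is the stated ratio.

Observe $G$ just before each mutation of this subproblem, and replace values of at most $G^*$ by $0$. Updates from other subproblems never increase $G$. By Lemma 2, the drift theorem applies with $\eta=\delta/(6rn)$ and $x_{\min}=G^*$. Initially $G/G^*\le(1+U)^p$, which gives the time bound. $\square$

For $m\ge3$, case (i) with $p=\ln m$ and $\delta=\frac12$ gives a ratio below $7\ln m$. It needs only the direction of $y$.

Case (ii) with $\delta=1/(2\ln m)$ gives the ratio $\log_2m+O(\log\log m)$ in $O(rn\log^3m\,\log(2+U))$ generations. With standard bit mutation, the same proof holds with $n^2$ in place of $rn$.

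### 3.3 Analysis on Arbitrary Fixed Decomposition Approaches

The base 2 of the logarithm has a simple cause. Take a vector in which the number of entries of value at least $l$ halves whenever $l$ grows by one. Erase a random fraction $\sigma$ of the entries, and add one to an independent fraction $\sigma$. Among the entries not erased, the number of value at least $l$ is then $(1-\sigma)(1+\sigma)$ times the old number. To first order, the vector has only been permuted.

If the numbers fall slightly faster, the new vector is at least as large as a permutation of the old one. We can then place the search at the vector of this kind that $g$ likes best.

Fix $0<\varepsilon<1$, and let $m$ be sufficiently large in terms of $\varepsilon$. Let the integers $k$ and $N$ satisfy

$$32/\varepsilon\le k\le m^{\varepsilon/10},\qquad 1\le N\le\exp(m^{\varepsilon/20}).\tag{1}$$

Put $Q=2+\varepsilon/2$, $L=\lfloor(1-\varepsilon)\log_2m\rfloor+2$ and $t=\lfloor\varepsilon k/8\rfloor$. Let $m_0=m$ and $m_l=\lfloor m_{l-1}/Q\rfloor$.

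A *staircase* is a vector in $\{0,\dots,L\}^m$ with exactly $m_l$ entries of value at least $l$, for $l=1,\dots,L$. A non-negative vector is *heavy* if it has at least $m_l$ such entries for each of these $l$. Sorting shows that $w$ is heavy if and only if $w\ge v$ for some staircase $v$.

**Lemma 3.** *For any staircases $v^1,\dots,v^N$, there are partitions $A_1,\dots,A_k$ and $C_1,\dots,C_k$ of $[m]$, with $A_j\cap C_j=\emptyset$ for all $j$, such that:*

*(a) every $v^a$ has an entry $L$ in every $A_j$;*

*(b) for every $S\subseteq[k]$ with $1\le|S|\le t$ and all indices $a_j\in[N]$, the vector*

$$w=\sum_{j\notin S}\big(v^{a_j}+\mathbf 1_{C_S}\big)\big|_{A_j},\qquad\text{where } C_S=\bigcup_{j\in S}C_j,\tag{2}$$

*is heavy.*

*Proof.* Since $Q\le2^{1+\varepsilon/2}$ and $Q\le3$, we have $Q^L\le9m^{1-\varepsilon/2}$. Hence $m_L\ge mQ^{-L}-2\ge m^{\varepsilon/2}/10$.

Give each $i\in[m]$ an independent uniformly random pair $(j,j')$ with $j\ne j'$, and put $i$ into $A_j$ and $C_{j'}$. For $a\in[N]$, $0\le l\le L$ and $j\ne j'$, count the $i\in A_j\cap C_{j'}$ with $v^a_i\ge l$. This count is binomial with mean $m_l/(k(k-1))$.

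Let $\eta=\varepsilon/(8k)$. By the Chernoff bound, the count falls below $1-\eta$ times its mean with probability at most

$$\exp\Big(-\frac{\eta^2m_L}{2k^2}\Big)\le\exp\Big(-\frac{\varepsilon^2m^{\varepsilon/10}}{1280}\Big).$$

There are at most $N(L+1)k^2$ counts. By (1), for large $m$ there is an outcome in which none of them is this small. Fix such an outcome. All counts are positive, so (a) holds.

For (b), let $s=|S|$, $\sigma=s/k$ and $1\le l\le L$. Consider $i\in A_j\cap C_{j'}$ with $j\notin S$. If $j'\in S$, then $w_i\ge l$ whenever $v_i^{a_j}\ge l-1$. If $j'\notin S$, then $w_i\ge l$ whenever $v_i^{a_j}\ge l$. Using $m_{l-1}\ge Qm_l$, the number of entries $w_i\ge l$ is at least

$$(1-\eta)\frac{k-s}{k(k-1)}\big[s\,m_{l-1}+(k-1-s)m_l\big]\ge(1-\eta)(1-\sigma)\big(1+(Q-1)\sigma\big)m_l.$$

Since $1/k\le\sigma\le\varepsilon/8$,

$$(1-\sigma)\big(1+(Q-1)\sigma\big)=1+\sigma\Big(\frac\varepsilon2-\Big(1+\frac\varepsilon2\Big)\sigma\Big)\ge1+\frac{\sigma\varepsilon}4\ge1+2\eta.$$

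Finally, $(1-\eta)(1+2\eta)\ge1$, so $w$ is heavy. $\square$

**Theorem 3.** *Let $0<\varepsilon<1$ and let $m$ be sufficiently large. For every function $g:\mathbb R^m_{\ge0}\to\mathbb R$, there is a planted instance with $n\le m$ on which the following holds. With probability $1-O(m^{-\varepsilon/5})$, Algorithm 1 with $N=1$, $g_1=g$ and any symmetric mutation operator finds no $\big((1-\varepsilon)\log_2m\big)$-approximation within $2^{m^{\varepsilon/10}}$ evaluations.*

*Proof.* Let $k=\lfloor m^{\varepsilon/10}\rfloor$, $R=1$ and $D=k^3$. Let $u$ minimize $g$ over the finitely many heavy vectors in $\{0,\dots,L\}^m$. Choose a staircase $v\le u$ and apply Lemma 3 to it.

The decoys of part $j$ cost $u|_{A_j}$, and $b_j$ is the indicator vector of $\{i\in C_j:u_i<L\}$. Thus $\sum_jb_j\le\mathbf 1$. If $S(x)=\{j\}$, then $f(x)$ vanishes on $A_j$, so the ideal point is $0$.

Plain bases have $f(x)=u$. If $1\le s(x)\le t$, then $f(x)\in\{0,\dots,L\}^m$, and $f_i(x)\ge\min\{w_i,L\}$ for the vector $w$ in (2) with $S=S(x)$. So $f(x)$ is heavy. Consequently, every base with $s(x)\le t$ satisfies $g(f(x))\ge g(u)$ and has ratio $L>(1-\varepsilon)\log_2m$.

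It remains to show that ties do not lead out of this region. Let $X_0$ be the set of plain bases, and let

$$Z=\{x:s(x)\le t,\ g(f(x))=g(u)\},\qquad Y=\{x:s(x)>t\}.$$

With probability at least $1-k^{-2}$ the initial base is plain. Conditional on this, it is uniform on $X_0\subseteq Z$.

Until the first offspring in $Y$, the algorithm agrees with the Markov chain on $Z$ that accepts exactly the offspring in $Z$. This chain is symmetric, hence doubly stochastic. Each of its states therefore has probability at most $1/|X_0|$ at all times. By the symmetry of $M$, its offspring in a given step lies in $Y$ with probability at most

$$\sum_{z\in Y}\sum_{x\in Z}\frac{M(x,z)}{|X_0|}\le\frac{|Y|}{|X_0|}=\sum_{s>t}\binom ksD^{-s}\le\sum_{s>t}k^{-2s}\le k^{-2t}.$$

So a base in $Y$ is found within $k^t$ evaluations with probability at most $k^{-2}+k^{-t}\le2k^{-2}$. For large $m$, we have $k^t\ge2^{k+1}\ge2^{m^{\varepsilon/10}}$. $\square$

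With several subproblems, one of them might help another out of its trap. The next instance prevents this by giving each subproblem its own trap, in a way that survives any mixing of the traps.

**Theorem 4.** *Let $0<\varepsilon<1$, let $m$ be sufficiently large, let $k$ and $N$ satisfy (1), and let $D\ge(2kN)^{3k}$. For all strictly increasing $g_1,\dots,g_N$, there is a planted instance with $n=k(ND+1)$ on which the following holds for all neighbor sets. With probability $1-O(n^{-1/4})$, Algorithm 1 finds no $\big((1-\varepsilon)\log_2m\big)$-approximation within $n^{\varepsilon k/64}$ evaluations.*

*This remains true with crossover, that is, if mutation is applied to any base contained in the union of two current solutions.*

*Proof.* Let $h=1-1/L$. For each $a$, let $v^a$ minimize $g_a(hv)$ over all staircases $v$, and put $\gamma_a=g_a(hv^a)$. Apply Lemma 3 to $v^1,\dots,v^N$. Take $R=N$, give decoy type $a$ of part $j$ the cost $hv^a|_{A_j}$, and set

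$$b_j=h\mathbf 1_{C_j}+\frac{1-h}{k-1}(\mathbf 1-\mathbf 1_{A_j}).$$

Then $\sum_jb_j=\mathbf 1$, and the ideal point is $0$ as before. By Lemma 3(a), every base containing a decoy has ratio at least $hL=L-1>(1-\varepsilon)\log_2m$.

Let $2\le s(x)\le t$. Every coordinate lies outside $A_j$ for some $j\in S(x)$. Hence $f(x)>hw$, where $w$ is the vector (2) for $S(x)$ and the decoy types used by $x$. By Lemma 3(b), $f(x)>hv$ for some staircase $v$. Therefore

$$g_a(f(x))>\gamma_a\quad\text{for all }a\in[N]\text{ whenever }2\le s(x)\le t.\tag{3}$$

Let $W=(2kN)^k$, so that $Nk^2\le W\le n^{1/3}$. Consider the first $T_0=\lceil W\ln n\rceil$ generations. By Lemma 1(c), subproblem $a$ creates an offspring with objective vector $hv^a$ with probability at least $1/W$ in each of them. The probability that some subproblem never does so is at most $N/n$.

By Lemma 1(a) and (b), a non-plain base is found during this phase with probability at most $N(T_0+1)k^2/n=O(n^{-1/3}\log n)$.

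If neither event occurs, then at the end of the phase each $x_a$ is plain and satisfies $g_a(f(x_a))\le\gamma_a$. These values never increase. By (3), all current solutions keep $s\le1$ until an offspring with $s>t$ is created.

Even with crossover, such an offspring needs at least $t-1\ge\varepsilon k/16$ insertions in one mutation. This has probability at most $(k^2/n)^{t-1}\le n^{-\varepsilon k/32}$. A union bound over $n^{\varepsilon k/64}$ evaluations gives at most $n^{-\varepsilon k/64}\le n^{-1/2}$. $\square$

These instances have $U\le L+1$, and $k$ may be any large constant. For $N=\mathrm{poly}(m)$, Theorem 4 thus excludes every runtime bound that is polynomial in $n$, $m$ and $U$. Together with Theorem 2, the best ratio that such decompositions reach in polynomial time is $(1\pm o(1))\log_2m$.

The instances above contain many copies of each decoy. At the price of a smaller constant, the barrier also holds without copies, on bit strings. The exceptional probability is then exponentially small, so restarts do not help.

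**Theorem 5.** *Let $k\le m$ and let $g$ be strictly increasing. There is a linear instance on $\{0,1\}^k$ with target $\mathbf 1$ on which the following holds. With probability $1-2^{-\Omega(k)}$ as $k\to\infty$, Algorithm 1 with $N=1$, $g_1=g$ and one-bit or standard bit mutation finds no $\big(\frac1{24}\log_2\frac mk\big)$-approximation within $2^k$ evaluations.*

*Proof.* In this proof, define staircases and heavy vectors with $L=\lfloor\log_5(m/k)\rfloor+1$ and $m_l=k5^{L-l}$ for $1\le l\le L$. Let the staircase $v$ minimize $g\big((v+6\cdot\mathbf 1)/10\big)$, and call the minimum $\gamma$. Partition $[m]$ into $A_1,\dots,A_k$ so that each class has $5^{L-l}$ coordinates with $v_i\ge l$, for $1\le l\le L$.

Bit $j$ costs $v|_{A_j}/10$ if it is $0$, and $\mathbf 1/k$ if it is $1$. The all-ones string has $f=\mathbf 1$. Every other string has ratio at least $L/10>\frac1{24}\log_2(m/k)$.

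A string with $\sigma k$ ones has $f=v'/10+\sigma\mathbf 1$, where $v'$ is $v$ restricted to the classes of its zero bits. If $\sigma<0.6$, then $f<(v+6\cdot\mathbf 1)/10$, so $g(f)<\gamma$.

Now let $0.7<\sigma\le0.8$ and $w=v'+\mathbf 1$. All entries of $w$ are at least $1$. For $2\le l\le L$, at least $(k/5)5^{L-l+1}=m_l$ of them are at least $l$. So $w$ is heavy. As $f>(w+6\cdot\mathbf 1)/10$, we get $g(f)>\gamma$.

By Hoeffding's inequality, the initial string has $\sigma<0.6$ with probability at least $1-\exp(-k/50)$. In that case no string with $0.7<\sigma\le0.8$ is ever accepted. Reaching $\sigma>0.8$ then requires flipping more than $k/10$ bits at once. This has probability at most $1/\lceil k/10\rceil!=2^{-\Omega(k\log k)}$ per step, and a union bound completes the proof. $\square$

### 3.4 Analysis on Adaptive Decomposition and Other Elitist MOEAs

So far the instance was chosen after the scalarizing functions, so an algorithm might escape by changing them during the run. We now build a barrier from Pareto dominance alone.

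**Definition 3** (elitist MOEA)**.** *A $(\mu,\tau)$-elitist MOEA keeps at most $\mu$ individuals, which are initially uniformly random bases. In each step it creates one offspring by exchange mutation of an individual. It then keeps some of the old individuals and possibly the offspring. The parent and the survivors may depend on the entire history, subject to one rule: if the next $\tau$ offspring $z$ all satisfy $f(z)<f(x)$ for a current individual $x$, then $x$ is absent after these steps.*

The definition covers the following algorithms when exchange mutation is their only variation operator.

- **Adaptive MOEA/D.** Let the functions in Algorithm 1 change arbitrarily over time while staying strictly increasing. Each subproblem tests an offspring of its own in any $N$ consecutive steps, so $\mu=\tau=N$ works.
- **GSEMO.** Here $\tau=1$. On a planted instance we can take $\mu=(R+1)^k$, which bounds the number of objective vectors.
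- **NSGA-II, NSGA-III and SMS-EMOA** without duplicate elimination. With $\mu_0$ parents and $\mu_1$ offspring per generation, take $\mu=\tau=\mu_0+\mu_1$. More than $\mu_0$ of any $\tau$ consecutive offspring pass through survival selection within these steps. Non-dominated sorting cannot keep $x$ while discarding a solution that dominates it, so $x$ is removed.

Let $k\le m$ be a positive multiple of $6$, and now put $L=\lfloor\log_4(m/k)\rfloor+1$. A *kit* is a list of items with sizes in $\{1,\dots,L\}$, of which exactly $4^{L-l}$ have size at least $l$, for $l=1,\dots,L$.

Each assignment of the items of a kit to objectives defines a decoy type. Its cost in objective $i$ is one third of the total size assigned to $i$. The planted instance $I(m,k,D)$ has all these types in every part, and $b_j=\mathbf 1/k$. The number $R$ of types does not depend on $D$.

**Lemma 4.** *In $I(m,k,D)$, for every base $x$ with $k/3<s(x)\le k/2$ there is a plain base $z$ with $f(z)<f(x)$.*

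*Proof.* The base $x$ contains at least $k/2$ kits. Let $w_i$ be the total size that they assign to objective $i$. Then $f_i(x)=w_i/3+s(x)/k>(w_i+1)/3$. It suffices to assign the items of $k$ kits so that each objective $i$ receives size at most $w_i+1$.

For each $i$, list the items that $x$ assigns to $i$ in non-increasing order of size, and append one extra entry of size $1$. Merge the first and second entries, the third and fourth, and so on, leaving a last unpaired entry alone. Call the resulting groups *slots*. The sizes of the slots of objective $i$ sum to $w_i+1$.

Let $2\le l\le L$. In each list, the items of size at least $l-1$ form a prefix. At least half of them are in odd positions. Each of those is merged with a successor, which gives a slot of size at least $l$. The number of such slots is therefore at least

$$\frac12\cdot\frac k2\cdot4^{L-l+1}=k4^{L-l}.$$

The same bound holds for $l=1$, since every objective has a slot and $m\ge k4^{L-1}$.

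Now $k$ kits contain exactly $k4^{L-l}$ items of size at least $l$. Hence their $j$-th largest item fits into the $j$-th largest slot, for every $j$. Assigning each item to the objective of its slot defines $z$. $\square$

**Theorem 6.** *Fix $m$, $\mu$, $\tau$ and a positive multiple $k\le m$ of $6$, and let $D\to\infty$. With probability $1-o(1)$, any $(\mu,\tau)$-elitist MOEA on $I(m,k,D)$ finds no $\big(\frac16\log_2\frac mk\big)$-approximation within $n^{k/6}$ evaluations.*

*Proof.* Every kit has an item of size $L$. So every base containing a decoy has ratio at least $L/3>\frac16\log_2(m/k)$. It suffices to show that no base with $s>k/2$ is found. By Lemma 1(a), all initial individuals are plain with probability $1-o(1)$.

Divide time into blocks, each consisting of $\mu$ runs of $\tau$ steps. At the start of a block, list the individuals with $k/3<s\le k/2$. For the $j$-th of them, take a plain base from Lemma 4 and prescribe its decoy types for all steps of the $j$-th run. Prescribe arbitrary decoy types for the unused runs.

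Call the block *clean* if all its offspring are plain and have the prescribed types. By Lemma 1(c), conditional on the past, this happens with probability at least $q=(2kR)^{-k\mu\tau}$, which does not depend on $n$. By Definition 3, no individual with $k/3<s\le k/2$ is present after a clean block.

Let $J=\lceil\ln^2n\rceil$. Suppose that the initial individuals are plain and that the first base with $s>k/2$ is created in block $b$. There are two cases.

In the first case, $b>J$ and none of the $J$ preceding blocks is clean. This has probability at most $(1-q)^J$.

In the second case, $b\le J$ or one of these blocks is clean. Then all individuals had $s\le k/3$ at the start of one of the blocks $\max\{1,b-J\},\dots,b$. In each step, the largest value of $s$ in the population grows by at most the number of insertions. These blocks therefore contain at least $k/6+1$ insertions.

By Lemma 1(b), for each fixed $b$ the two cases have total probability at most

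$$(1-q)^J+\Big(\frac{(J+1)\mu\tau k^2}n\Big)^{k/6+1}=o(n^{-k/6}).$$

A union bound over the at most $n^{k/6}$ blocks completes the proof. $\square$

For $m\ge36$, the choice $k=6\lfloor\sqrt m/6\rfloor$ shows that the ratio $\frac1{12}\log_2m$ needs $n^{\lfloor\sqrt m/6\rfloor}$ evaluations. For a constant ratio $\rho$ and large $m$, the choice $k=6\lfloor m/(6\cdot64^\rho)\rfloor$ gives $n^{\Omega(m)}$.

The algorithm of Theorem 2 with $N=1$ is itself $(1,1)$-elitist. Hence $\Theta(\log m)$ is the best ratio that this class reaches in a polynomial time whose degree does not depend on $m$.

## 4 Conclusions

For a given target on a many-objective minimum weight base problem, the conflict between fast convergence and accurate steering has a sharp solution. A shifted $L_p$ function reaches the ratio $(1+o(1))\log_2m$ in polynomial time, while WS, TCH and PBI can stall at exponentially larger ratios. No fixed function improves the leading constant for an isolated subproblem. Neither does cooperation among $\mathrm{poly}(m)$ subproblems with fixed, strictly increasing functions. Within Definition 3, adaptive, dominance-based and indicator-based selection can gain at most a constant factor.

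Some cases remain open. For the algorithms of Definition 3, we only locate the leading constant between $1/6$ and $1$. Theorem 6 does not cover crossover or populations that grow with $n$. Theorems 4 and 6 also rely on Lemma 1(c), which holds for exchange mutation but not for standard bit mutation.

## References

[Aspnes *et al.*, 1997] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.

[Awerbuch *et al.*, 1995] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *FOCS*, 1995.

[Azar *et al.*, 1995] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2):221–237, 1995.

[Bilò *et al.*, 2017] V. Bilò, I. Caragiannis, A. Fanelli, M. Flammini, and G. Monaco. Simple greedy algorithms for fundamental multidimensional graph problems. In *ICALP*, pages 125:1–125:13, 2017.

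[Brualdi, 1969] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1(2):161–167, 1969.

[Caragiannis, 2008] I. Caragiannis. Better bounds for online load balancing on unrelated machines. In *SODA*, 2008.

[Chekuri *et al.*, 2009] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

[Do *et al.*, 2023] A. V. Do, A. Neumann, F. Neumann, and A. M. Sutton. Rigorous runtime analysis of MOEA/D for solving multi-objective minimum weight base problems. In *NeurIPS*, 2023.

[Doerr *et al.*, 2012] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[Doerr *et al.*, 2024] B. Doerr, M. S. Krejca, and N. Weeks. Proven runtime guarantees for how the MOEA/D computes the Pareto front from the subproblem solutions. In *PPSN*, 2024.

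[Doerr *et al.*, 2026a] B. Doerr, M. S. Krejca, and N. Weeks. A dynamic decomposition strategy for the MOEA/D with proven performance guarantees. arXiv:2610.35334, 2026.

[Doerr *et al.*, 2026b] B. Doerr, M. Elmoutassim, M. S. Krejca, and G. Mushiata Kibulu. Understanding the co-evolutionary solution exchange of the MOEA/D: Already the smallest communication radius gives the best-possible speed-up. arXiv:2610.35373, 2026.

[Gupta *et al.*, 2022] A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. arXiv:2211.04444, 2022.

[Helfrich *et al.*, 2023] S. Helfrich, A. Herzel, S. Ruzika, and C. Thielen. Using scalarizations for the approximation of multiobjective optimization problems: Towards a general theory. arXiv:2305.15173, 2023.

[Huang *et al.*, 2021] Z. Huang, Y. Zhou, C. Luo, and Q. Lin. A runtime analysis of typical decomposition approaches in MOEA/D framework for many-objective optimization problems. In *IJCAI*, pages 1682–1688, 2021.

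[Li *et al.*, 2016] Y.-L. Li, Y.-R. Zhou, Z.-H. Zhan, and J. Zhang. A primary theoretical study on decomposition-based multiobjective evolutionary algorithms. *IEEE Transactions on Evolutionary Computation*, 20(4):563–576, 2016.

[Neumann, 2007] F. Neumann. Expected runtimes of a simple evolutionary algorithm for the multi-objective minimum spanning tree problem. *European Journal of Operational Research*, 181(3):1620–1629, 2007.

[Tu *et al.*, 2026] J. Tu, W. Zheng, and B. Doerr. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169, 2026.

[Wang *et al.*, 2016] R. Wang, Q. Zhang, and T. Zhang. Decomposition-based algorithms using Pareto adaptive scalarizing methods. *IEEE Transactions on Evolutionary Computation*, 20(6):821–837, 2016.

[Wietheger and Doerr, 2024] S. Wietheger and B. Doerr. Near-tight runtime guarantees for many-objective evolutionary algorithms. arXiv:2404.12746, 2024.

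[Zhang and Li, 2007] Q. Zhang and H. Li. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. *IEEE Transactions on Evolutionary Computation*, 11(6):712–731, 2007.

[Zhang *et al.*, 2026] D. Zhang, Z. Zhong, W. Zheng, and B. Doerr. Superior runtime guarantees for the MOEA/D multi-objective optimizer via weighted-sum decomposition. In *AAAI*, 2026.
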